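# Robustness pays for the weights: Nominal conformal coverage with an estimated covariate shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted robust conformal prediction (WRCP; Ai and Ren, 2024) reweights the calibration data for a covariate shift, and raises the quantile level for a $Y\mid X$ shift bounded in $f$-divergence. When the weights are estimated, its known guarantee falls short of the nominal level by a multiple of their $L_1$ error. We ask how accurate the weights must be for there to be no shortfall at all. For smooth divergences such as KL and $\chi^2$, the answer is $n^{-1/4}$. With $n$ calibration points and weights of Hellinger error $H$, the unmodified procedure has coverage at least $1-\alpha+cn^{-1/2}-CH^2$, with no outcome model and no moment condition. Both terms have the right order, and we find the sharp constant at which validity is lost. For undersmoothed weights only the bias matters. Consequently WRCP attains nominal coverage under an unknown $\gamma$-Hölder covariate shift in dimension $d$ whenever $\gamma>d/4$. No comparably tight procedure does so when $\gamma<d/4$.

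## 1 Introduction

Conformal prediction is valued because its coverage is at least $1-\alpha$ in finite samples, with no remainder term (Vovk et al., 2005). Reweighting preserves this property under a covariate shift whose likelihood ratio $w=\mathrm dQ_X/\mathrm dP_X$ is known (Tibshirani et al., 2019). In most applications, however, $w$ must be estimated, and a remainder appears.

Ai and Ren (2024) study a model in which the law of $Y\mid X=x$ may also move, by at most $\rho$ in $f$-divergence at each $x$. Their method, WRCP, runs weighted conformal prediction at an inflated level $\beta$. For a normalized estimate $v$ of $w$, their Theorem 2 gives

$$
\mathbb P\big(Y_{n+1}\in\widehat C(X_{n+1})\big)\ \ge\ 1-\alpha-\tfrac{\lambda}{2}\,\mathbb E_P|v-w|, \tag{1}
$$

where $\lambda$ depends on $(f,\rho,\alpha)$. To reduce this first-order remainder they propose a debiased variant, D-WRCP, which also fits the conditional law of the scores.

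In (1), the inflation is spent on the $Y\mid X$ shift and the weight error is charged separately. We ask whether it must be: *how wrong can the weights be before WRCP actually undercovers?*

### 1.1 Two reserves of coverage

The inflated level holds two reserves that (1) does not use.

1. *Heterogeneity.* Wrong weights do harm only if conditional coverage varies with $x$. But worst-case coverage is a convex function of unshifted coverage, so such variation weakens the $Y\mid X$ shift. With weight error $\varepsilon$ and variation $\delta$, the loss has order $\varepsilon\delta$ and the gain has order $\delta^2$. The net loss is $O(\varepsilon^2)$.

2. *Calibration noise.* The worst shift moves mass across the boundary of the prediction set. That boundary is random, whereas the target distribution is fixed in advance. This yields a surplus of order $n^{-1/2}$, far larger than the usual conformal surplus of order $n^{-1}$.

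The second reserve pays for the remaining loss when $\varepsilon\lesssim n^{-1/4}$.

### 1.2 Our contributions

1. We prove the bound $1-\alpha+cn^{-1/2}-CH^2$ for all distributions, weights and sample sizes (Theorem 1).
2. We show that it is tight for every pair of true and estimated weights bounded away from $0$ and $\infty$, and we find the sharp threshold for validity (Theorem 2).
3. We show that curvature of the divergence is needed. For $\rho=0$ or total variation, validity requires weight error $O(1/n)$. Debiasing can also turn the second-order loss into a first-order one (Proposition 1).
4. We show that only the bias of undersmoothed weights matters (Theorem 3), and that $d/4$ is the critical smoothness for all tight procedures (Theorem 4).

### 1.3 Related literature

**Conformal prediction with estimated weights.** The total-variation argument behind (1) is due to Lei and Candès (2021); see also Barber et al. (2023). Recent finite-sample guarantees that assume nothing about the outcome remain first order in the weight error (Wang and Goel, 2026; Pournaderi, 2026a; Choi, 2026). Pournaderi (2026b) develops limit theory. Product remainders are available when a fitted outcome model or an adaptive score is also accurate (Qiu et al., 2022; Yang et al., 2022; Ai and Ren, 2024; Lou and Luo, 2026). Our guarantee needs neither.

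**Distributional robustness.** The inflated level comes from Cauchois et al. (2024), whose Jensen argument discards both reserves. We retain them through the standard dual of an $f$-divergence ball (Ben-Tal et al., 2013; Jin et al., 2022). The first reserve has two relatives. Ji et al. (2023) obtain asymptotic validity of dual bounds on causal effects when their conservative bias dominates the propensity error. Dong et al. (2022) show that small privacy losses compose in quadrature. As for the second reserve, root-$n$ lower bounds on calibration error are known in the worst case over distributions (Pournaderi, 2026a; Gui et al., 2026). We need one at *every* distribution and weight function, which is Lemma 2.

**Smooth functionals.** The exponent $d/4$ is familiar from quadratic functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2009), and our lower bound uses the mixture method of that literature. Our weight estimator combines least-squares ratio fitting (Kanamori et al., 2009), undersmoothing with sample splitting (Newey and Robins, 2018), and a series for an inverse Gram matrix (Liu et al., 2017).

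## 2 Problem setup

### 2.1 The shift model and WRCP

All spaces are standard Borel. We condition on the data used to fit the real-valued score $s$. The calibration points $Z_i=(X_i,Y_i)$, $i\le n$, are i.i.d. from $P$. The test point $Z_{n+1}\sim Q$ is independent of them, and $S_i=s(Z_i)$. We write $Q\in\mathcal P(\rho;P)$ if $Q\ll P$ and

$$D_f(Q_{Y\mid X=x}\,\|\,P_{Y\mid X=x})\le\rho\quad\text{for }Q_X\text{-almost all }x.$$

Here $f$ is closed and convex with $f(1)=0$. For $m\in(0,1)$, let

$$
D(z,m)=mf\Big(\frac zm\Big)+(1-m)f\Big(\frac{1-z}{1-m}\Big),\qquad g(m)=\inf\{z\in[0,1]:D(z,m)\le\rho\}.
$$

Since $D$ is jointly convex, $g$ is convex, and $0\le g(m)\le m$. We extend $g$ to $[0,1]$ by continuity and set $\beta=\sup\{m:g(m)\le1-\alpha\}$, where $\alpha\in(0,1)$.

Let $\widehat w$ be a positive, $P_X$-integrable weight function, and write $v=\widehat w/\mathbb E_P\widehat w$ and $v_i=v(X_i)$. WRCP returns

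$$
\widehat C(x)=\Big\{y:\ s(x,y)\le\mathrm{Quantile}\Big(\beta,\ \frac{\sum_{i\le n}v_i\delta_{S_i}+v(x)\delta_\infty}{\sum_{i\le n}v_i+v(x)}\Big)\Big\}.
$$

The normalizing constant cancels and need not be known. We measure the weight error by

$$H^2=\mathbb E_P\big[(\sqrt v-\sqrt w)^2\big].$$

### 2.2 Smooth divergences

**Assumption 1.** We have $\rho>0$ and $\beta<1$, and $f$ is twice continuously differentiable on $(0,\infty)$ with $f''>0$.

This holds for KL and $\chi^2$ at every $\rho>0$. If $\beta=1$, WRCP returns the whole outcome space and there is nothing to prove.

The sharp constants depend on the following quantities. Put

$$
a=\frac{1-\alpha}{\beta},\qquad b=\frac{\alpha}{1-\beta},\qquad \tau=\frac1{f'(b)-f'(a)},\qquad \ell(u)=(f')^{-1}\big(f'(b)-u/\tau\big).
$$

The function $\ell$ decreases from $b>1$ to $a<1$ on $[0,1]$. Define

$$
\lambda=\int_0^1\ell,\qquad K(u)=\int_0^u\ell-\lambda u,\qquad
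\omega=\tau\Big\{\frac{f''(a)(\lambda-a)^2}{\beta}+\frac{f''(b)(b-\lambda)^2}{1-\beta}\Big\}.
$$

Lemma 1 shows that $\lambda=g'(\beta)$ and $\omega=g''(\beta)$.

## 3 Main results

### 3.1 Coverage with estimated weights

Our first result is proved in Appendix B.1.

**Theorem 1.** *Under Assumption 1 there are $c,C>0$, depending only on $(f,\rho,\alpha)$, such that for every $n\ge1$, every $P$, $s$ and $\widehat w$, and every $Q\in\mathcal P(\rho;P)$,*

$$
\mathbb P\big(Y_{n+1}\in\widehat C(X_{n+1})\big)\ \ge\ 1-\alpha+\frac c{\sqrt n}-CH^2 .
$$

*In particular, if $\widehat w$ is fitted on independent data and $\mathbb E[H^2]\le c/(C\sqrt n)$, then the coverage is at least $1-\alpha$.*

The score and the weights may share a fitting fold, as they do in Algorithm 1 of Ai and Ren (2024). Since $H^2\le\mathbb E_P|v-w|$, the remainder is never of larger order than that in (1).

**Remark 1.** For the KL divergence, $1/\tau=\log\frac{\alpha\beta}{(1-\alpha)(1-\beta)}$, and Appendix B.1 also proves the fully explicit bound

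$$
\mathbb P\big(Y_{n+1}\in\widehat C(X_{n+1})\big)\ \ge\ 1-\alpha+\frac{(1-\alpha)(1-\beta)}{12\,\tau\sqrt n}-\tau\,D_{\rm KL}(Q_X\,\|\,vP_X). \tag{2}
$$

### 3.2 The sharp threshold

Fix $P_X$, $w$ and $v$, and take $\mathcal Y=\mathbb R$ and $s(x,y)=y$. Let $\mathrm{Cov}_n(w,v)$ be the infimum of the coverage of WRCP over all $P_{Y\mid X}$ and all $Q\in\mathcal P(\rho;P)$ with covariate ratio $w$. By data processing, no other outcome space or score gives lower coverage.

Write $n_{\rm eff}=n/\mathbb E_P[w^2]$, let $\Phi$ be the standard normal CDF, and put $J=\int_{\mathbb R}K(\Phi(z))\,\mathrm dz$.

**Theorem 2.** *Suppose Assumption 1 holds and $1/B\le w,v\le B$.*

*(a) There are $c',C'>0$, depending only on $(f,\rho,\alpha,B)$, such that*

$$\mathrm{Cov}_n(w,v)\le1-\alpha+C'n^{-1/2}-c'H^2 .$$

*(b) Along any sequence $(P_X,w,v)$ indexed by $n$ with $\|v-w\|_\infty\to0$,*

$$
\mathrm{Cov}_n(w,v)=1-\alpha+J\sqrt{\frac{\beta(1-\beta)}{n_{\rm eff}}}-\frac{2\lambda^2}{\omega}H^2+o\big(n^{-1/2}+H^2\big).
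$$

The proof is in Appendix B.2. In the setting of (b), put

$$\kappa^*=\frac{\omega J\sqrt{\beta(1-\beta)}}{2\lambda^2}.$$

If $\limsup H^2\sqrt{n_{\rm eff}}<\kappa^*$, then WRCP is eventually valid for every outcome law. If $\liminf H^2\sqrt{n_{\rm eff}}>\kappa^*$, then it eventually undercovers for some outcome law.

**Remark 2.** For $f(t)=(t-1)^2$ the function $\ell$ is linear, which gives

$$\kappa^*=\frac{(b-a)^2}{4(a+b)^2\sqrt{\pi\beta(1-\beta)}}.$$

Take $\alpha=0.1$ and $\rho=1/19$, so that $\beta=0.95$ and $\kappa^*\approx0.083$. At $n_{\rm eff}=1000$, the leading terms in (b) balance when every weight is off by about $10\%$. At that error, (1) guarantees coverage of only $0.83$.

### 3.3 The roles of curvature and debiasing

D-WRCP uses an estimate $\widehat m(x;t)$ of $P(S\le t\mid X=x)$. With $n$ further target covariates $X_i'$, it forms

$$
\widehat p(t)=\frac{\sum_{i\le n}v_i\big(\mathbf 1\{S_i\le t\}-\widehat m(X_i;t)\big)}{\sum_{i\le n}v_i}+\frac1n\sum_{i\le n}\widehat m(X_i';t)
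$$

and thresholds the score at $\inf\{t:\inf_{t'\ge t}\widehat p(t')\ge\beta\}$.

**Proposition 1.** *Let $1/B\le w,v\le B$.*

*(a) If $f(t)=|t-1|/2$ and $0\le\rho<\alpha$, there are $c,C,n_0>0$, depending only on $(\rho,\alpha,B)$, such that for $n\ge n_0$,*

$$\mathrm{Cov}_n(w,v)\le1-\alpha+C/n-c\,\mathbb E_P|v-w|.$$

*(b) Suppose Assumption 1 holds and $0<\delta\le1/2$. There are an outcome law, a target $Q\in\mathcal P(\rho;P)$, and a conditional CDF $\widehat m$ uniformly within $\delta$ of the truth, for which the coverage of D-WRCP converges to a limit no larger than*

$$1-\alpha-\tfrac12(1-\alpha)(1-\beta)\,\delta\,\mathbb E_P|v-w|.$$

The proof is in Appendix B.3. Part (a) includes ordinary weighted conformal prediction, which is the case $\rho=0$. A smooth ball of any fixed positive radius therefore relaxes the required accuracy from $n^{-1}$ to $n^{-1/4}$. Part (b) shows that with a misspecified outcome model, debiasing can increase the order of the coverage loss.

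### 3.4 Undersmoothed weights

Theorem 1 charges for both the bias and the variance of $\widehat w$. The next result, proved in Appendix B.4, shows that pointwise variance is harmless when averages of $\widehat w$ are stable. Here $\widehat w$ must be fitted on data not used for the score.

**Theorem 3.** *Suppose Assumption 1 holds, $n\ge3$ and $w\ge1/B$. Let $\widehat w$ be a random function with values in $[1/B,B]$, independent of $Z_1,\dots,Z_{n+1}$, and put $\bar w(x)=\mathbb E[\widehat w(x)]$. Suppose that for some $\nu\ge1$ and all bounded $h$,*

$$
\mathrm{Var}\Big(\int\widehat w\,h\,\mathrm dP_X\Big)\le\frac\nu n\,\mathbb E_P[h^2]. \tag{3}
$$

*Then there are $c,C>0$, depending only on $(f,\rho,\alpha,B)$, such that for every $Q\in\mathcal P(\rho;P)$ with covariate ratio $w$,*

$$
\mathbb P\big(Y_{n+1}\in\widehat C(X_{n+1})\big)\ \ge\ 1-\alpha+\frac c{\sqrt n}-C\|\bar w-w\|_{L_2(P)}^2-C\Big(\frac{\nu\log^2n}{n}\Big)^{3/4}.
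$$

We apply this to smooth shifts. Fix $B\ge2$ and $\mathcal X=[0,1]^d$. Let $\mathcal M(\gamma,B)$ consist of the pairs $(P,Q)$ such that:

- $Q\in\mathcal P(\rho;P)$;
- the density of $P_X$ and the ratio $w$ take values in $[1/B,B]$;
- $w$ has $\gamma$-Hölder norm at most $B$.

No smoothness is required of $P_X$ or $P_{Y\mid X}$. Besides the calibration data, we observe $n$ independent unlabeled draws from each of $P_X$ and $Q_X$.

With the usual squared error $n^{-2\gamma/(2\gamma+d)}$, Theorem 1 gives validity for $\gamma>d/2$. The following estimator halves this requirement.

> **Algorithm 1: Undersmoothed weights for $\gamma>d/4$**
>
> 1. Partition $\mathcal X$ into $k=\lceil n^{1/(2d)+1/(8\gamma)}\rceil^d$ equal cubes. Let $\mathbf p(x)$ be a Lebesgue-orthonormal basis of the piecewise polynomials of degree less than $\gamma$, each element supported on one cube.
> 2. From each unlabeled sample, form $n_b=\lceil\log^2n\rceil$ disjoint batches of size $M=\lfloor n/n_b\rfloor$. Let $\widehat\mu_j$ be the mean of $\mathbf p$ over target batch $j$, and $\widehat\Sigma_j$ the mean of $\mathbf p\mathbf p^\top$ over source batch $j$.
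> 3. Set $\theta_0=0$ and $\theta_j=\theta_{j-1}+B^{-1}(\widehat\mu_j-\widehat\Sigma_j\theta_{j-1})$ for $j\le n_b$.
> 4. Output $\widehat w$, the function $\widetilde w=\mathbf p^\top\theta_{n_b}$ clipped to $[1/(2B),2B]$.

A converse must exclude procedures that simply return large sets. Let $P^0$ be the reference model in which $(X,Y)$ is uniform on $[0,1]^{d+1}$, $w\equiv1$ and $s(x,y)=y$. There, the smallest fixed threshold that is valid over $\mathcal P(\rho;P^0)$ is $\beta$. Call a possibly randomized procedure $\widehat C$ *tight* if, under this one model,

$$
\mathbb E^0\Big[\mathrm{Leb}\big(\widehat C(X_{n+1})\cap(\beta,1]\big)^2\Big]=O(1/n).
$$

**Theorem 4.** *Suppose Assumption 1 holds.*

*(a) If $\gamma>d/4$, then WRCP with the weights of Algorithm 1 is tight. For $n\ge n_0(f,\rho,\alpha,\gamma,d,B)$, its coverage is at least $1-\alpha$ throughout $\mathcal M(\gamma,B)$.*

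*(b) If $\gamma<d/4$, there is $c>0$ such that every tight procedure has, for all large $n$, coverage at most $1-\alpha-cn^{-4\gamma/(4\gamma+d)}$ somewhere in $\mathcal M(\gamma,B)$.*

The proof is in Appendix B.5.

## 4 Application: sensitivity analysis with estimated propensity scores

Consider potential outcomes $Y(1),Y(0)$, a binary treatment $T$, and the propensity score $e(x)=\mathbb P(T=1\mid X=x)$. Jin et al. (2022, Lemma 1) show that their $(f,\rho)$-selection condition implies, for almost all $x$,

$$D_f(P_{Y(1)\mid X=x,T=0}\,\|\,P_{Y(1)\mid X=x,T=1})\le\rho,$$

with the first law absolutely continuous with respect to the second. Predicting $Y(1)$ for a control unit from treated units therefore fits Section 2, with $w\propto(1-e)/e$.

**Corollary 1.** *Suppose this condition and Assumption 1 hold. Let $\widehat e$ be fitted on independent data, and let $e$ and $\widehat e$ take values in $[\epsilon,1-\epsilon]$. Run WRCP on $n$ treated units with $\widehat w=(1-\widehat e)/\widehat e$. Then for a new control unit,*

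$$
\mathbb P\big(Y(1)-Y(0)\in\widehat C(X)-Y\ \big|\ T=0\big)\ \ge\ 1-\alpha+\frac c{\sqrt n}-C_\epsilon\,\mathbb E\big[(\widehat e(X)-e(X))^2\ \big|\ T=1\big].
$$

*Proof.* Rescale $\widehat w$ by the constant that normalizes $(1-e)/e$. Since $\sqrt w$ is a unit vector in $L_2(P)$, we have $H\le2\|\sqrt{\widehat w}-\sqrt w\|_{L_2(P)}$. The map $t\mapsto\sqrt{(1-t)/t}$ is Lipschitz on $[\epsilon,1-\epsilon]$, and $Y=Y(0)$ for a control unit. Now apply Theorem 1. ∎

Thus a propensity estimate with root-mean-square error $o(n^{-1/4})$ gives nominal coverage of the individual treatment effect for all large $n$, however poor the outcome model.

## 5 Discussion

The two corrections in WRCP interact: protection against a smooth $f$-divergence ball also absorbs weight errors up to order $n^{-1/4}$, with no change to the procedure.

Three limitations remain. First, the guarantees are marginal, and the surplus requires that $Q$ not depend on the calibration data. Second, the tolerance shrinks with the radius. In (2), $\tau\asymp\rho^{-1/2}$ as $\rho\to0$, so the permitted KL error has order $\rho/\sqrt n$. Third, Theorem 4 does not settle the boundary case $\gamma=d/4$, and Algorithm 1 uses $\gamma$ and $B$.

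## References

- Ai, J. and Ren, Z. (2024). Not all distributional shifts are equal: Fine-grained robust conformal inference. arXiv:2402.13042.
- Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2023). Conformal prediction beyond exchangeability. *Ann. Statist.* 51.
- Ben-Tal, A., den Hertog, D., De Waegenaere, A., Melenberg, B., and Rennen, G. (2013). Robust solutions of optimization problems affected by uncertain probabilities. *Management Sci.* 59.
- Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A* 50.
- Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.
- Cauchois, M., Gupta, S., Ali, A., and Duchi, J. C. (2024). Robust validation: Confident predictions even when distributions shift. *JASA*; arXiv:2008.04267.
- Choi, S. (2026). Conformal prediction under exponential-tilt joint shift. arXiv:2609.30886.
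- Dong, J., Roth, A., and Su, W. J. (2022). Gaussian differential privacy. *JRSS-B* 84.
- Gui, Y., Barber, R. F., and Ma, C. (2026). The cost of enforcing long-run coverage: A phase transition in online conformal prediction. arXiv:2611.21542.
- Ji, W., Lei, L., and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
- Jin, Y., Ren, Z., and Zhou, Z. (2022). Sensitivity analysis under the $f$-sensitivity models: A distributional robustness perspective. arXiv:2203.04373.
- Kanamori, T., Hido, S., and Sugiyama, M. (2009). A least-squares approach to direct importance estimation. *JMLR* 10.
- Lei, L. and Candès, E. J. (2021). Conformal inference of counterfactuals and individual treatment effects. *JRSS-B* 83.
- Liu, L., Mukherjee, R., Newey, W. K., and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
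- Lou, X. and Luo, P. (2026). Weighted Bayesian conformal prediction. arXiv:2604.06464.
- Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- Pournaderi, M. (2026a). Sharp training-conditional coverage for conformal prediction under covariate shift. arXiv:2609.33456.
- Pournaderi, M. (2026b). Weighted conformal prediction under covariate shift: Process limits, estimated weights and efficiency. arXiv:2611.20052.
- Qiu, H., Dobriban, E., and Tchetgen Tchetgen, E. (2022). Distribution-free prediction sets adaptive to unknown covariate shift. arXiv:2203.06126.
- Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* 3.
- Tibshirani, R. J., Barber, R. F., Candès, E. J., and Ramdas, A. (2019). Conformal prediction under covariate shift. *NeurIPS* 32.
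- Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World.* Springer.
- Wang, J. and Goel, S. (2026). Weight clipping for robust conformal inference under unbounded covariate shifts. arXiv:2605.02072.
- Yang, Y., Kuchibhotla, A. K., and Tchetgen Tchetgen, E. (2022). Doubly robust calibration of prediction sets under covariate shift. arXiv:2203.01761.

## A Auxiliary lemmas

Below, $c$ and $C$ may change from line to line. They depend only on the parameters allowed in the statement being proved.

### A.1 Curvature of the divergence ball

When $0<g(m)<m<1$, put $a_m=g(m)/m$ and $b_m=(1-g(m))/(1-m)$. Define $\tau_m,\ell_m,\lambda_m,K_m$ from $(a_m,b_m)$ as in Section 2.2, and set

$$
\Psi_m(u)=g(m)+\lambda_m(u-m)+K_m(u),\qquad
\Lambda_m(u,t)=ut+\tau_m\{f(t)-\rho-f'(b_m)(t-1)\}.
$$

**Lemma 1.** *Under Assumption 1, there is a compact interval $N\subset(0,1)$ with $\beta$ in its interior such that the following hold.*

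*(a) On $N$, $g$ is $C^2$, $0<g(m)<m$ and $D(g(m),m)=\rho$. Moreover $g(\beta)=1-\alpha$, $g'(\beta)=\lambda$ and $g''(\beta)=\omega>0$.*

*(b) For $m\in N$ and $u\in[0,1]$, we have $\min_{t\ge0}\Lambda_m(u,t)=\Psi_m(u)$, attained at $t=\ell_m(u)$.*

*(c) If $Q'\ll P'$, $D_f(Q'\|P')\le\rho$ and $0\le\phi\le1$, then $\mathbb E_{Q'}\phi\ge g(\mathbb E_{P'}\phi)$, and $\mathbb E_{Q'}\phi\ge\mathbb E_{P'}\Psi_m(\phi)$ for every $m\in N$.*

*(d) There is $c_0\in(0,\omega/4]$ such that, for $m,u\in[0,1]$,*

$$g(m)\ge1-\alpha+\lambda(m-\beta)+2c_0(m-\beta)^2,\qquad K(u)\ge2c_0u(1-u).$$

*Also, $K_m/K\to1$ uniformly on $(0,1)$ as $m\to\beta$.*

*Proof.* (a) and (b). The function $D(\cdot,m)$ is continuous and strictly decreasing on $(0,m]$. Hence, for $m\in[1-\alpha,1)$, we have $g(m)\le1-\alpha$ exactly when $D(1-\alpha,m)\le\rho$. Since $\beta<1$, continuity gives $D(1-\alpha,\beta)=\rho$ and $\beta>1-\alpha$.

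At this point $\partial_zD=-1/\tau\ne0$. The implicit function theorem gives $N$, the smoothness of $g$, and

$$g'(m)=\tau_m\{f(a_m)-a_mf'(a_m)-f(b_m)+b_mf'(b_m)\}.$$

The convex function $\Lambda_m(u,\cdot)$ is stationary at $\ell_m(u)$. Its minimum $\widetilde\Psi(u)$ therefore has derivative $\ell_m(u)$. Substituting $\ell_m(0)=b_m$ and $\ell_m(1)=a_m$ gives

$$m\widetilde\Psi(1)+(1-m)\widetilde\Psi(0)=g(m),\qquad \widetilde\Psi(1)-\widetilde\Psi(0)=g'(m).$$

Thus $g'(m)=\lambda_m$ and $\widetilde\Psi=\Psi_m$. Differentiating $D(g(m),m)=\rho$ twice gives $g''(\beta)=\omega$, which is positive because $a<\lambda<b$.

(c) The first bound is data processing through a Bernoulli$(\phi)$ variable. It is immediate when $\mathbb E_{P'}\phi\in\{0,1\}$. For the second, put $L=\mathrm dQ'/\mathrm dP'$. Then $\mathbb E_{Q'}\phi\ge\mathbb E_{P'}\Lambda_m(\phi,L)$, and (b) applies.

(d) The ratio $\{g(m)-1+\alpha-\lambda(m-\beta)\}/(m-\beta)^2$ extends continuously to $[0,1]$, with value $\omega/2$ at $\beta$. It is positive because $g$ is convex and is strictly convex near $\beta$. This gives the first bound.

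Each $K_m$ vanishes at $0$ and $1$, and $K_m''=-1/\{\tau_mf''(\ell_m)\}$ is continuous and negative on $N\times[0,1]$. The other two claims follow by comparing second derivatives. ∎

Let $\phi:\mathcal X\times\mathcal Y\to[0,1]$ and $\Delta(x)=\mathbb E_P[\phi\mid X=x]-\beta$. Apply the two bounds in (c) conditionally on $X$, with $m=\beta$, average them, and use (d). For every $Q\in\mathcal P(\rho;P)$, this gives

$$
\mathbb E_Q\phi\ \ge\ 1-\alpha+\mathbb E_P\big[w\{\lambda\Delta+c_0\Delta^2+c_0\phi(1-\phi)\}\big]. \tag{4}
$$

The last two terms are the two reserves of Section 1.1.

### A.2 Calibration noise

This subsection uses only $0<\beta<1$. By the definition of a quantile,

$$
Y_{n+1}\in\widehat C(X_{n+1})\iff\sum_{i\le n}v_i\mathbf 1\{S_i<S_{n+1}\}<\beta\sum_{i\le n+1}v_i. \tag{5}
$$

Let $[\,\cdot\,]_0^1$ denote clipping to $[0,1]$. With sums over $i\le n+1$, define the usual smoothed conformal indicators

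$$
\psi_j=\left[\frac{\beta\sum_iv_i-\sum_iv_i\mathbf 1\{S_i<S_j\}}{\sum_iv_i\mathbf 1\{S_i=S_j\}}\right]_0^1 .
$$

Write $\psi=\psi_{n+1}$. Let $\phi(z)$ be the mean of $\psi$ over the calibration data when $Z_{n+1}=z$. By (5), the coverage under $Q$ is at least $\mathbb E_Q\phi$.

**Lemma 2.** *For every $P$, $s$, $v$ and $n\ge1$,*

$$\mathbb E_P[v\phi]=\beta,\qquad I:=\mathbb E_P[v\phi(1-\phi)]\ge\frac{\beta(1-\beta)}{6\sqrt n}.$$

*Proof.* Group the indices by tied score values, in increasing order. Let $W_r$ be the total weight of the first $r$ groups and $W=\sum_iv_i$. Group $r$ contributes $\min(W_r,\beta W)-\min(W_{r-1},\beta W)$ to $\sum_jv_j\psi_j$. Hence $\sum_jv_j(\psi_j-\beta)=0$ identically.

Let $Z_1,\dots,Z_{n+1}$ be i.i.d. from $P$. By exchangeability, every bounded symmetric complex-valued function $G$ of these points satisfies

$$\mathbb E\big[G\,v_{n+1}(\psi-\beta)\big]=0. \tag{6}$$

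Taking $G=1$ proves the first claim. For the second, take

$$
G=\prod_{j=1}^{n+1}\Big(1+\frac{\mathrm i\,h(Z_j)}{\sqrt{n+1}}\Big),\qquad h=\phi-\mathbb E_P\phi,\qquad \mathrm i^2=-1.
$$

Because the perturbation is imaginary and $|h|\le1$, we have $|G|\le\sqrt{\mathrm e}$. Also $\mathbb E[G\mid Z_{n+1}]=1+\mathrm i\,h(Z_{n+1})/\sqrt{n+1}$. Therefore

$$
\mathbb E\big[G\,v_{n+1}(\phi(Z_{n+1})-\beta)\big]=\frac{\mathrm i\,\mathbb E_P[v(\phi-\beta)\phi]}{\sqrt{n+1}}=\frac{\mathrm i\,\{\beta(1-\beta)-I\}}{\sqrt{n+1}}.
$$

By (6), the left side equals $\mathbb E[G\,v_{n+1}(\phi(Z_{n+1})-\psi)]$. A $[0,1]$-valued variable with mean $\phi$ has mean absolute deviation at most $2\phi(1-\phi)$. So this expectation has modulus at most $2\sqrt{\mathrm e}\,I$, and

$$\beta(1-\beta)\le\big(1+2\sqrt{\mathrm e(n+1)}\big)I\le6\sqrt n\,I.\qquad∎$$

**Lemma 3.** *Let $1/B\le v\le B$.*

*(a) Let $V=P$ or $V=vP$. In proving lower bounds on coverage, one may assume that $S$ is uniform on $[0,1]$ under $V$.*

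*(b) Suppose $S$ has no atoms, and let $\widehat t$ be the weighted $\beta$-quantile of $S_1,\dots,S_n$. Under $P^{n+1}$, the variables $\psi$, $\mathbf 1\{Y_{n+1}\in\widehat C(X_{n+1})\}$ and $\mathbf 1\{S_{n+1}\le\widehat t\}$ agree except with probability at most $(2B^2+1)/(n+1)$.*

*(c) Suppose $S$ is uniform under $vP$. Let $\pi(x,u)$ be the probability that WRCP covers a test point with covariate $x$ and score $u\in[0,1]$. Put*

$$\sigma^2=\mathbb E_P\big[v^2(\mathbf 1\{S\le\beta\}-\beta)^2\big],\qquad \pi_0(u)=\Phi\big(\sqrt n(\beta-u)/\sigma\big).$$

*Then, uniformly over $P$ and $v$,*

$$
|\pi(x,u)-\mathbf 1\{u\le\beta\}|\le C\mathrm e^{-cn(u-\beta)^2},\qquad \int_0^1\sup_x|\pi(x,u)-\pi_0(u)|\,\mathrm du=o(n^{-1/2}).
$$

*Proof.* (a) Append an independent uniform variable $\xi$ to $Y$, which leaves the conditional divergences unchanged. Let $F$ be the CDF of $S$ under $V$. Then $U=F(S-)+\xi\{F(S)-F(S-)\}$ is uniform under $V$. Almost surely, $S_i<S_{n+1}$ implies $U_i<U_{n+1}$. By (5), replacing $S$ with $U$ can only reduce coverage.

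(b) Put $T_j=\sum_{i\le n+1}v_i(\mathbf 1\{S_i<S_j\}-\beta)$. The three variables are

$$[-T_{n+1}/v_{n+1}]_0^1,\qquad \mathbf 1\{T_{n+1}<0\},\qquad \mathbf 1\{T_{n+1}<-\beta v_{n+1}\}.$$

They agree when $|T_{n+1}|>B$. The $T_j$ are $1/B$-separated, so at most $2B^2+1$ of them lie in $[-B,B]$. Exchangeability gives the claim.

(c) By (5),

$$\pi(x,u)=\mathbb P\Big(\sum_{i\le n}v_i(\mathbf 1\{S_i<u\}-\beta)<\beta v(x)\Big).$$

The summands are bounded by $B$, with mean $u-\beta$ and variance $\sigma^2+O(|u-\beta|)$. Moreover $\min(\beta,1-\beta)^2\le\sigma^2\le B$.

Hoeffding's inequality gives the first bound when $n|u-\beta|\ge2B$, and enlarging $C$ covers the other case. For fixed $R$, the Berry–Esseen theorem gives $|\pi-\pi_0|\le C_R/\sqrt n$ on $|u-\beta|\le R/\sqrt n$. The remaining values of $u$ contribute at most $C\mathrm e^{-cR^2}/\sqrt n$ to the integral. Let $n\to\infty$ and then $R\to\infty$. ∎

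A change of variables also gives

$$
\int_0^1\pi_0=\beta+o(n^{-1/2}),\qquad\int_0^1K(\pi_0)=\frac{\sigma J+o(1)}{\sqrt n}. \tag{7}
$$

### A.3 A family of hard instances

Take $S=Y$, and let $m_0:\mathcal X\to(0,1)$. Under $P[m_0]$, the variable $Y\mid X=x$ has density $m_0(x)/\beta$ on $[0,\beta]$ and $(1-m_0(x))/(1-\beta)$ on $(\beta,1]$. If $\mathbb E_P[vm_0]=\beta$, then $Y$ is uniform under $vP[m_0]$.

If $m_0$ takes values in $N$, let $Q[m_0]$ have covariate ratio $w$, and conditional likelihood ratio $a_{m_0(x)}$ on $[0,\beta]$ and $b_{m_0(x)}$ on $(\beta,1]$. By Lemma 1(a),

$$Q[m_0]\in\mathcal P(\rho;P[m_0]),\qquad Q[m_0](Y\le\beta\mid X=x)=g(m_0(x)).$$

All these conditional densities are at most $1/\min(\beta,1-\beta)$.

## B Technical proofs

### B.1 Proof of Theorem 1

Apply (4) to the function $\phi$ of Lemma 2. Since $\mathbb E_P[v\Delta]=0$, we may replace $w\lambda\Delta$ by $(w-v)\lambda\Delta$.

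Put $R=\sqrt v-\sqrt w$, so that $w-v=-2\sqrt wR-R^2$. Since $|\Delta|\le1$, completing the square gives

$$\lambda(w-v)\Delta+c_0w\Delta^2\ge-(\lambda+\lambda^2/c_0)R^2.$$

Also $w\ge v/2-R^2$, so $\mathbb E_P[w\phi(1-\phi)]\ge I/2-H^2/4$. Lemma 2 now yields

$$
\mathbb E_Q\phi\ge1-\alpha+\frac{c_0\beta(1-\beta)}{12\sqrt n}-\Big(\lambda+\frac{\lambda^2}{c_0}+\frac{c_0}4\Big)H^2.
$$

For fitted weights, take expectations over the fitting data.

To prove (2), let $V=vP$ and $L=\mathrm dQ/\mathrm dV$. The KL chain rule gives $\mathbb E_Vf(L)\le\rho+D_{\rm KL}(Q_X\|vP_X)$. By Lemma 1(b) and $\mathbb E_V\phi=\beta$,

$$\mathbb E_Q\phi+\tau D_{\rm KL}(Q_X\|vP_X)\ge\mathbb E_V\Lambda_\beta(\phi,L)\ge1-\alpha+\mathbb E_VK(\phi).$$

Here $K''=-\ell/\tau\le-a/\tau$, so $K(u)\ge au(1-u)/(2\tau)$. Lemma 2 and $a\beta=1-\alpha$ complete the proof. ∎

### B.2 Proof of Theorem 2

**Part (a).** Take $m_0=\beta+\theta(1-w/v)$, with $\theta>0$ small enough that $m_0$ takes values in $N$. Put $\chi=\mathbb E_P[(v-w)^2/v]\ge H^2$. Then

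$$
\mathbb E_P[vm_0]=\beta,\qquad \mathbb E_P[w(m_0-\beta)]=-\theta\chi,\qquad \mathbb E_P[w(m_0-\beta)^2]\le B^2\theta^2\chi. \tag{8}
$$

By Lemma 3(c), the coverage under $(P[m_0],Q[m_0])$ is at most $\mathbb E_P[wg(m_0)]+C/\sqrt n$. Taylor's theorem bounds the first term by $1-\alpha-(\lambda\theta-C\theta^2)\chi$. A small fixed $\theta$ proves (a).

**Part (b), lower bound.** Write $\eta=v/w-1$ and $\sigma_0^2=\beta(1-\beta)\mathbb E_P[w^2]$. Then $\|\eta\|_\infty\to0$ and $\mathbb E_Q\eta^2=(4+o(1))H^2$. All error terms below are uniform over outcome laws.

Assume $S$ is uniform under $vP$, and write $\pi=\pi(X,S)$. Define

$$
\Delta=\mathbb E_P[\pi\mid X]-\beta,\qquad \bar K=\mathbb E_P[K(\pi)\mid X],\qquad \mathcal E=\mathbb E_Q[\pi\mid X]-(1-\alpha)-\lambda\Delta .
$$

Lemma 2 gives $\mathbb E_P[v\Delta]\ge0$. Hence the coverage is at least $1-\alpha+\mathbb E_Q[\mathcal E-\lambda\eta\Delta]$.

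Fix $\epsilon\in(0,1/2)$. By Lemma 1, there is $r>0$ such that

$$
\mathcal E\ge\begin{cases}(1-\epsilon)\big(\bar K+\omega\Delta^2/2\big),&|\Delta|\le r,\\ (1-\epsilon)\bar K+2\epsilon c_0\Delta^2,&|\Delta|>r.\end{cases}
$$

The first line uses $\Psi_m$ with $m=\beta+\Delta(x)$, together with $K_m/K\to1$. The second mixes the $\Psi_\beta$ bound and the $g$ bound with weights $1-\epsilon$ and $\epsilon$.

For large $n$ we have $\lambda\|\eta\|_\infty\le\epsilon c_0r$, so $\lambda|\eta\Delta|\le\epsilon c_0\Delta^2$ in the second case. In the first case we complete the square. With $\delta^2=\mathbb E_Q\Delta^2$, this gives

$$
\mathbb E_Q[\mathcal E-\lambda\eta\Delta]\ge(1-\epsilon)\mathbb E_Q\bar K-\frac{\lambda^2\,\mathbb E_Q\eta^2}{2(1-2\epsilon)\omega}+\epsilon c_0\delta^2 .
$$

Since $K$ is Lipschitz and $w/v\to1$ uniformly, Lemma 3(c) and (7) give $\mathbb E_Q\bar K=(\sigma J+o(1))/\sqrt n$. Furthermore,

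$$\sigma^2=\beta(1-\beta)\mathbb E_P[v^2]+(1-2\beta)\,\mathbb E_P\big[v^2(\mathbf 1\{S\le\beta\}-\beta)\big].$$

By Lemma 3(c), the last expectation is $\mathbb E_P[v^2\Delta]+O(n^{-1/2})$. Thus $\sigma\ge\sigma_0-C\delta-o(1)$. Finally, $\epsilon c_0\delta^2-C\delta/\sqrt n\ge-C/(\epsilon n)$. Letting $n\to\infty$ and then $\epsilon\to0$ proves the lower bound.

**Part (b), upper bound.** Use $P[m_0]$ from part (a) with $\theta=\lambda/\omega$. Then $m_0\to\beta$ uniformly. The conditional densities are therefore $1+o(1)$, and $\sigma=\sigma_0+o(1)$. By (8) and Taylor's theorem,

$$
\mathbb E_P[wg(m_0)]=1-\alpha-\Big(\lambda\theta-\frac{\omega\theta^2}2+o(1)\Big)\chi=1-\alpha-\Big(\frac{2\lambda^2}\omega+o(1)\Big)H^2. \tag{9}
$$

We now construct the target. Fix $x$, put $m=m_0(x)$, and write $\mathbb E_x$ for expectation under $P_{Y\mid X=x}$. All estimates are uniform in $x$. Let $L^0=\ell_m(\pi(x,Y))$. Comparing it with $\ell_m(\mathbf 1\{Y\le\beta\})$ through Lemma 3(c) gives

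$$\mathbb E_xL^0=1+O(n^{-1/2}),\qquad \mathbb E_xf(L^0)=\rho+O(n^{-1/2}).$$

Put $L_t=1+t(L^0-\mathbb E_xL^0)$ and $h(t)=\mathbb E_xf(L_t)$. The function $h$ is convex and finite on a fixed interval extending from $0$ past $1$, with $h(0)=0$ and $h(1)=\rho+O(n^{-1/2})$. Since $h(t)/t$ is nondecreasing, $h(t)=\rho$ has a unique root, lying between $1$ and $\rho/h(1)$.

Use the corresponding $L=L_t$ as the conditional likelihood ratio of $Q$. Then $Q\in\mathcal P(\rho;P)$ and $\|L-L^0\|_\infty=O(n^{-1/2})$. Because $L^0$ minimizes $\Lambda_m(\pi,\cdot)$,

$$
\mathbb E_x[\pi L]=\mathbb E_x\Lambda_m(\pi,L)=\mathbb E_x\Psi_m(\pi)+O(1/n).
$$

Lemma 3(c), (7) and Lemma 1(d) give

$$\mathbb E_x\pi-m=\mathbb E_x[\pi-\mathbf 1\{Y\le\beta\}]=o(n^{-1/2}),\qquad \mathbb E_xK_m(\pi)=\frac{\sigma_0J+o(1)}{\sqrt n}.$$

Hence $\mathbb E_x[\pi L]=g(m_0(x))+(\sigma_0J+o(1))/\sqrt n$. Integrate over $Q_X$ and apply (9). ∎

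### B.3 Proof of Proposition 1

(a) Here $\beta=1-\alpha+\rho$. Take $P[m_0]$ with

$$m_0=\beta+\theta(\zeta-\mathbb E_P[v\zeta]),\qquad \zeta=\mathrm{sign}(v-w),\qquad \theta=\tfrac14\min(1-\alpha,1-\beta).$$

Lemmas 2 and 3(b) give $\mathbb E_P[v\pi]\le\beta+C/n$. Lemma 3(c) gives $|\mathbb E_P[\pi\mid X]-m_0|\le C/\sqrt n$. Therefore

$$\mathbb E_P[w\pi]\le\beta+C/n-(\theta-C/\sqrt n)\,\mathbb E_P|v-w|.$$

Since $m_0\ge\rho+(1-\alpha)/2$, there is a constant $u_1<\beta$ with $P(Y\le u_1\mid X)\ge\rho$. Define $Q$ by moving conditional mass $\rho$ from $[0,u_1]$ to the uniform law on $[(1+\beta)/2,1]$. Then $Q\in\mathcal P(\rho;P)$. By Lemma 3(c), its coverage is at most $\mathbb E_P[w\pi]-\rho+C\mathrm e^{-cn}$, which proves (a).

(b) Take $P[m_0]$ and $Q[m_0]$ with $m_0\equiv\beta$, so that the true conditional CDF is $t$ on $[0,1]$. Let

$$\widehat m(x;t)=t+\delta\,t(1-t)\,\mathrm{sign}(w(x)-v(x)),\qquad t\in[0,1].$$

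Put $\epsilon=\delta\,\mathbb E_P|v-w|\le1$. By the Glivenko–Cantelli theorem, $\widehat p$ converges uniformly to the strictly increasing function $t+\epsilon t(1-t)$. The threshold thus converges to the root $t^*\in[\beta/2,\beta]$ of $t+\epsilon t(1-t)=\beta$. The coverage converges to

$$at^*=1-\alpha-a\epsilon t^*(1-t^*)\le1-\alpha-\tfrac12(1-\alpha)(1-\beta)\epsilon.\qquad∎$$

### B.4 Proof of Theorem 3

Assume $S$ is uniform under $P$. Let $\phi_{\widehat w}$ be the function of Lemma 2 for the realized weights. We apply (4) to $\phi=\mathbb E[\phi_{\widehat w}]$.

Concavity of $u(1-u)$, the bound $w\ge B^{-3}v$ and Lemma 2 give $\mathbb E_P[w\phi(1-\phi)]\ge c/\sqrt n$. Also $\lambda(w-\bar w)\Delta+c_0w\Delta^2\ge-C(w-\bar w)^2$. Hence

$$
\mathbb E_Q\phi\ge1-\alpha+c/\sqrt n-C\|\bar w-w\|_{L_2(P)}^2+\lambda\,\mathbb E_P[\bar w\Delta]. \tag{10}
$$

It remains to bound the last term. Define the centered random function

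$$G(t)=\int(\widehat w-\bar w)\,\mathbf 1\{S\le t\}\,\mathrm dP .$$

Take $Z_{n+1}\sim P$. By Lemma 2, $\mathbb E[\widehat w(X_{n+1})(\psi-\beta)]=0$. Also $\mathbb E[(\widehat w-\bar w)(X_{n+1})]=0$. Lemma 3(b), applied given $\widehat w$ with $B^2$ in place of $B$, then gives

$$
\mathbb E_P[\bar w\Delta]=-\mathbb E\big[(\widehat w-\bar w)(X_{n+1})\,\psi\big]=-\mathbb E\,G(\widehat t\,)+O(1/n). \tag{11}
$$

Put $\epsilon=\sqrt{\nu/n}\,\log n$, and let $\|\cdot\|_2$ denote the $L_2$ norm over all randomness.

**Step 1: oscillation of $G$.** The function $G$ is $B$-Lipschitz. Applying (3) to $h(x)=P(t<S\le t'\mid X=x)$ gives $\mathbb E(G(t')-G(t))^2\le\nu|t'-t|/n$.

Split an interval $\mathcal I\subset[0,1]$ of length $\delta$ dyadically, down to level $\lceil\log_2n\rceil$. At each level, the largest increment has $L_2$ norm at most $\sqrt{\nu\delta/n}$. The Lipschitz bound controls the remainder by $B\delta/n$. Summing over levels,

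$$\Big\|\sup_{t,t'\in\mathcal I}|G(t)-G(t')|\Big\|_2\le C\epsilon\sqrt\delta. \tag{12}$$

**Step 2: location of $\widehat t$.** Let

$$\bar F(t)=\mathbb E_P[\bar w(\mathbf 1\{S\le t\}-\beta)],\qquad \widehat F(t)=\frac1n\sum_{i\le n}\widehat w(X_i)(\mathbf 1\{S_i\le t\}-\beta).$$

The function $\bar F$ has slope at least $1/B$ on $[0,1]$ and a deterministic zero $t_0$. We have $|\widehat F(\widehat t\,)|\le B/n$ and

$$\mathbb E[\widehat F(t)\mid\widehat w]=\bar F(t)+G(t)-\beta G(1).$$

Symmetrization and Doob's inequality along the ordered scores give

$$\big\|\sup_t|\widehat F(t)-\mathbb E[\widehat F(t)\mid\widehat w]|\big\|_2\le C/\sqrt n.$$

Combining this with (12) on $[0,1]$ and $G(0)=0$ yields $\|\widehat t-t_0\|_2\le B\|\bar F(\widehat t\,)\|_2\le C\epsilon$.

**Step 3: peeling.** Let $A_0=\{|\widehat t-t_0|\le\epsilon\}$, and $A_j=\{2^{j-1}\epsilon<|\widehat t-t_0|\le2^j\epsilon\}$ for $j\ge1$. Step 2 gives $\mathbb P(A_j)\le C4^{-j}$. Since $\mathbb EG(t_0)=0$, Cauchy–Schwarz and (12) give

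$$
|\mathbb EG(\widehat t\,)|\le\sum_{j\ge0}\mathbb E\big[|G(\widehat t\,)-G(t_0)|\mathbf 1_{A_j}\big]\le C\sum_{j\ge0}\epsilon\sqrt{2^j\epsilon}\;2^{-j}\le C\epsilon^{3/2}.
$$

Substitute this into (11) and (10). ∎

### B.5 Proof of Theorem 4

**Part (a).** We verify the hypotheses of Theorem 3 for large $n$. Note that $k/M\le n^{-c}$ and $k^{-2\gamma/d}\le n^{-\gamma/d-1/4}=o(n^{-1/2})$.

Let $\Sigma=\mathbb E_P[\mathbf p\mathbf p^\top]$, $\mu=\mathbb E_Q\mathbf p$ and $\theta^*=\Sigma^{-1}\mu$. The matrix $\Sigma$ is block diagonal with eigenvalues in $[1/B,B]$. Hence $\Gamma=\mathrm{Id}-\Sigma/B$ has norm at most $1-B^{-2}$.

The function $\mathbf p^\top\theta^*$ is the $L_2(P_X)$ projection of $w$. On each cube, $w$ is uniformly within $Ck^{-\gamma/d}$ of a Taylor polynomial. The projection contracts $L_2(P_X)$ on that cube, and normalized norms of polynomials of fixed degree are equivalent. Therefore $\|\mathbf p^\top\theta^*-w\|_\infty\le Ck^{-\gamma/d}$.

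The iteration can be written as

$$
\theta_j-\theta^*=\Gamma(\theta_{j-1}-\theta^*)+\zeta_j/B,\qquad \zeta_j=(\widehat\mu_j-\mu)-(\widehat\Sigma_j-\Sigma)\theta_{j-1}.
$$

The $\zeta_j$ are martingale differences, so $\mathbb E\theta_j=\theta^*-\Gamma^j\theta^*$.

*Bias.* Fix a cube, and let $|\theta|_\square$ be $\sqrt k$ times the Euclidean norm of the corresponding block of $\theta$. On that cube $|\mathbf p(x)^\top\theta|\le C|\theta|_\square$, and $|\theta^*|_\square\le C$. Hence

$$\|\mathbb E\widetilde w-w\|_\infty\le Ck^{-\gamma/d}+C(1-B^{-2})^{n_b}\le Ck^{-\gamma/d}.$$

*Clipping.* Each entry of $\sqrt k\,\widehat\mu_j$ and $\widehat\Sigma_j$ averages $M$ independent variables that are bounded by $Ck$ and are nonzero with probability at most $C/k$. By Bernstein's inequality, its centered $L_r$ norm is at most $C_r\sqrt{k/M}$ for each $r\ge2$.

Let $x_j$ be the $L_r$ norm of $|\theta_j-\mathbb E\theta_j|_\square$. Since batch $j$ is independent of $\theta_{j-1}$,

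$$x_j\le(1-B^{-2})x_{j-1}+C_r\sqrt{k/M}\,(1+x_{j-1}),\qquad x_0=0.$$

For large $n$, induction gives $x_j\le C_r'\sqrt{k/M}$ for all $j$.

Clipping acts at $x$ only if $|\widetilde w(x)-\mathbb E\widetilde w(x)|\ge1/(4B)$, and it changes $\widetilde w(x)$ by at most this deviation. A large fixed $r$ therefore gives

$$\sup_x\mathbb E\big(\widehat w(x)-\widetilde w(x)\big)^2\le C/n. \tag{13}$$

In particular, $\|\bar w-w\|_{L_2(P)}^2=o(n^{-1/2})$ uniformly over the model.

*Variance.* The bound on $x_j$ also gives $\sup_{j,x}\mathbb E(\mathbf p(x)^\top\theta_j)^2\le C$. Hence, for any fixed vector $u$,

$$
\mathbb E(u^\top\zeta_j)^2\le\frac1M\Big\{\mathbb E_Q(u^\top\mathbf p)^2+\mathbb E\!\int(u^\top\mathbf p)^2(\mathbf p^\top\theta_{j-1})^2\,\mathrm dP_X\Big\}\le\frac{C\|u\|^2}M.
$$

By orthogonality of martingale differences,

$$\mathrm{Var}(u^\top\theta_{n_b})=B^{-2}\sum_j\mathbb E(u^\top\Gamma^{n_b-j}\zeta_j)^2\le C\|u\|^2/M.$$

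For $u=\mathbb E_P[h\mathbf p]$, Bessel's inequality gives $\|u\|^2\le B\,\mathbb E_P[h^2]$. Together with (13) and Cauchy–Schwarz, this proves (3) with $\nu=C\log^2n$.

Theorem 3 now gives coverage at least $1-\alpha+c/\sqrt n-o(n^{-1/2})$, uniformly over $\mathcal M(\gamma,B)$.

*Tightness.* Under $P^0$, the score is uniform under $vP^0$ for every $v$. Since $\widehat C(x)$ is a half-line, Lemma 3(c) gives

$$\mathbb E^0\big[\mathrm{Leb}(\widehat C(X_{n+1})\cap(\beta,1])^2\big]\le\int_\beta^12(u-\beta)\,C\mathrm e^{-cn(u-\beta)^2}\,\mathrm du\le C/n.$$

**Part (b).** Let $P_X$ be uniform, and partition $\mathcal X$ into $k=\lceil n^{2/(4\gamma+d)}\rceil^d$ equal cubes. Fix a nonzero smooth function $\varphi$, compactly supported in $(0,1)^d$, with $\int\varphi=0$ and $|\varphi|\le1$. Let $\varphi_j$ be its copy with the argument rescaled to cube $j$. For $\xi\in\{\pm1\}^k$, put

$$
\eta_\xi=\epsilon\sum_j\xi_j\varphi_j,\qquad \epsilon=c_1k^{-\gamma/d},\qquad w=1+\eta_\xi,\qquad m_0=\beta-\theta\eta_\xi .
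$$

For small constants $c_1,\theta>0$, the pair $(P_\xi,Q_\xi)=(P[m_0],Q[m_0])$ belongs to $\mathcal M(\gamma,B)$, and

$$
Q_\xi(Y\le\beta)=\int(1+\eta_\xi)\,g(\beta-\theta\eta_\xi)\le1-\alpha-(\lambda\theta-C\theta^2)\int\eta_\xi^2\le1-\alpha-c\epsilon^2 .
$$

Let $R=\mathrm{Leb}(\widehat C(X_{n+1})\cap(\beta,1])$. The conditional densities of $Q_\xi$ are bounded, so the coverage under $\xi$ is at most

$$1-\alpha-c\epsilon^2+C\,\mathbb E_\xi R. \tag{14}$$

Let $\mathcal L_\xi$ be the likelihood ratio, relative to the reference model, of everything the procedure observes. Each of the $n+1$ target covariates contributes a factor $1+\eta_\xi(x)$. Each calibration pair contributes $1+\eta_\xi(x)r(y)$, where $r=-\theta/\beta$ on $[0,\beta]$ and $r=\theta/(1-\beta)$ on $(\beta,1]$. The unlabeled source covariates contribute $1$. With $n'=n+1+n\int r^2$,

$$
\mathbb E^0[\mathcal L_\xi\mathcal L_{\xi'}]\le\exp\Big(n'\!\int\eta_\xi\eta_{\xi'}\Big)=\exp\Big(\frac{n'\epsilon^2\|\varphi\|_2^2}{k}\,\xi^\top\xi'\Big).
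$$

Let $\bar{\mathcal L}$ be the average of $\mathcal L_\xi$ over $\xi$. Averaging the last display over independent uniform signs gives

$$\mathbb E^0\bar{\mathcal L}^2\le\exp(Cn^2\epsilon^4/k)\le C,$$

because $k^{1+4\gamma/d}\ge n^2$. By Cauchy–Schwarz and tightness, the average of $\mathbb E_\xi R$ is $\mathbb E^0[\bar{\mathcal L}R]=O(n^{-1/2})$.

Finally, $\epsilon^2\asymp n^{-4\gamma/(4\gamma+d)}$, which dominates $n^{-1/2}$ when $\gamma<d/4$. By (14), some $\xi$ has coverage at most $1-\alpha-c\epsilon^2/2$ for all large $n$. ∎
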